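\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\rank}{rank}
\def\bC{\mathbb{C}}
\def\bZ{\mathbb{Z}}
\def\bF{\mathbb{F}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cV{\mathcal{V}}

\title{Tight Inapproximability of the Spark and of Atomic $\ell_0$ Norm Minimization in Continuous Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of continuous compressed sensing (CCS), in which sinusoids with arbitrary frequencies are observed on a subset of $N$ regularly spaced points. Under the exponential time hypothesis, no polynomial-time algorithm can tell whether the spark of the continuous dictionary is at most $N^{\epsilon}$ or at least $N^{1-\epsilon}$, for any fixed $\epsilon>0$. The same holds for the least number of sinusoids that fit the samples, and for the least rank of a Toeplitz or Hankel completion. These results are tight, since a factor $N$ is trivial. They rest on an exact formula for the spark of a union of uniform arrays. We also embed every discrete compressed sensing problem with an integer matrix into CCS. As a consequence, signal recovery is NP-hard under randomized reductions even when the sparsity is an arbitrarily small fraction of the spark, the frequencies are well separated and almost all samples are observed.
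\end{abstract}

\section{Introduction}

Continuous compressed sensing (CCS) asks for a few sinusoids, with frequencies anywhere in $[0,1)$, that explain samples taken on a set $\Omega$ of integers. In array processing, $\Omega$ lists the sensor positions. When the measurements are random, efficient methods succeed under separation, incoherence or conditioning assumptions \cite{tang,chenchi,wu}. For an arbitrary $\Omega$, Yang and Xie \cite{yx} introduced the spark of the continuous dictionary. They proved that atomic $\ell_0$ norm minimization recovers every signal whose sparsity is below half the spark, and more with multiple measurement vectors (MMVs). They also recast this minimization as a structured low rank matrix completion (LRMC) problem. To use their guarantee one must evaluate the spark of a given array and then find the sparsest fit. In \cite{yx2} the first task is described as difficult and the second as NP-hard, but we know of no published proof of either statement. Rank conditions and enumeration methods for the ambiguities of sparse arrays are given in \cite{chenvaid,matter,pesavento}, and \cite{pesavento} records the determination of the spark as open in general. For arbitrary matrices both tasks are NP-hard \cite{natarajan,tillmann}. Moreover, the spark of a matrix with $n$ columns cannot be approximated within $n^{c/\log\log n}$ unless NP has randomized subexponential algorithms \cite{bglr}. Those reductions design the entries of the dictionary, and so they do not apply to CCS. Here only the sample positions can be designed, while a solver may use any of a continuum of atoms.

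In this paper, we show that neither task admits any approximation factor $N^{1-\epsilon}$ under the exponential time hypothesis (ETH). The reason is arithmetic: the spark of a union of long uniform arrays is exactly $2^\tau$, where $\tau$ is the solution of a covering problem on their spacings. A constant-factor gap in $\tau$ thus becomes a gap in the exponent of the spark. We then show that linear arrays can simulate all integer matrices, and deduce that the guarantee of \cite{yx} cannot be met efficiently, even with an arbitrarily large constant margin. Several tools are borrowed. Encoding Boolean variables by primes goes back to Plaisted \cite{plaisted}. Lemma \ref{lem:halving} adapts a halving argument for sparse polynomials over $\bF_2$ \cite{clausen}. Lemma \ref{lem:gap} combines the local list decoding of \cite{stv} with a list form of soundness in the spirit of \cite{barto}. The auxiliary Lemma \ref{lem:discrete} on general matrices follows the tensor method of \cite{austrin,bglr}, and we claim no novelty for it. Sections \ref{sec:approx} and \ref{sec:recovery} state the results, and Section \ref{sec:proofs} proves them.

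\section{Inapproximability of Atomic $\ell_0$ Norm Minimization}\label{sec:approx}

\subsection{Problem Formulation}

Let $\Omega\subset\{0,\dots,N-1\}$, $M=|\Omega|$, and $a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T$. A subscript $\Omega$ selects rows. The atomic $\ell_0$ norm $\|Y\|_{\cA,0}$ of $Y\in\bC^{N\times L}$ is the least $K$ such that $Y=\sum_{k=1}^K a(f_k)s_k$ with $f_k\in[0,1)$ and $s_k\in\bC^{1\times L}$. Given data $Z\in\bC^{M\times L}$, the CCS problem is
\begin{equation}\label{eq:l0}
\kappa_\Omega(Z)=\min_Y\ \|Y\|_{\cA,0},\quad\text{subject to } Y_\Omega=Z.
\end{equation}
The spark of the dictionary $\cA^1_\Omega=\{a_\Omega(f):f\in[0,1)\}$ is the least number of distinct frequencies whose atoms $a_\Omega(f)$ are linearly dependent. By \cite[Theorem 2]{yx}, a signal $Y^o$ with $K$ frequencies is the only optimizer of (\ref{eq:l0}) for $Z=Y^o_\Omega$ whenever
\begin{equation}\label{eq:unique}
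2K<\spark(\cA^1_\Omega)-1+\rank(Y^o_\Omega).
\end{equation}

Polynomial time means polynomial in $N$, $L$ and the bit length of the data. Thus hardness cannot come from writing a huge aperture in binary. We use ETH in the following form: satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $2^{o(n)}$ \cite{eth}.

\subsection{Spark of a Union of Uniform Arrays}

For a finite nonempty set $\cD$ of integers greater than one and an integer $S\ge1$, let
\[
\Omega(\cD,S)=\{sd:\ d\in\cD,\ 0\le s<S\}.
\]
This array consists of uniform subarrays that share their first sensor. Coprime arrays \cite{coprime} are built in this way from two subarrays.

\begin{defi}[Prime cover number]
The number $\tau(\cD)$ is the least size of a set of primes that contains a divisor of every $d\in\cD$.
\end{defi}

\begin{thm}\label{thm:formula}
Let $\Omega=\Omega(\cD,S)$ and $\tau=\tau(\cD)$. Then
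\[
\min\{2^\tau,S+1\}\le\spark(\cA^1_\Omega)\le2^\tau .
\]
In particular, the spark equals $2^\tau$ if $S\ge2^\tau-1$.
\end{thm}

The case $\tau=1$ agrees with the common divisor criterion for spark 2 in \cite[Theorem 1]{yx}. Two coprime subarrays never give a spark above 4, however long they are. With $r$ pairwise coprime spacings and long enough subarrays the spark is $2^r$, however large the spacings are.

\subsection{Tight Inapproximability}

Our main result is as follows.

\begin{thm}\label{thm:main}
Assume ETH and fix $0<\epsilon<1/2$. For each of the following quantities, no algorithm with running time $N^{o(\log\log N)}$ can distinguish values at most $N^\epsilon$ from values at least $N^{1-\epsilon}$:
\begin{enumerate}
\item $\spark(\cA^1_\Omega)$, given $\Omega\subset\{0,\dots,N-1\}$;
\item $\kappa_\Omega(Z)$, even when $L=1$, one sample equals $1$ and all others equal $0$;
\item the least rank of an $N\times N$ Toeplitz matrix that has ones on its main diagonal and zeros on a given set of other diagonals.
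\end{enumerate}
Part 3 holds over the real or complex numbers, with or without a positive semidefiniteness constraint.
\end{thm}

All three quantities lie between $1$ and $N+1$. Theorem \ref{thm:main} therefore says that, in the worst case, an efficient algorithm cannot improve the exponent of the trivial estimate. Part 1 rules out any efficiently computable extension of \cite[Theorem 1]{yx} to all arrays, even a very rough one. Part 2 applies to the LRMC formulation in \cite[Theorem 3]{yx}, which has the same optimal value. Hence every polynomial-time method that returns an exact fit, convex or reweighted, must sometimes use $N^{1-\epsilon}$ atoms when $N^\epsilon$ suffice. Part 3 covers low rank covariance completion. Reversing the order of the columns gives the same result for Hankel completion, the problem relaxed in \cite{chenchi}.

The hard instances come from Theorem \ref{thm:formula}, and for these arrays the time bound is also sharp. Each spacing has at most $\log_2N$ prime factors, so branching on an uncovered spacing computes $\min\{2^\tau,S+1\}$ in time $N^{O(\log\log N)}$. This is why Theorem \ref{thm:main} uses ETH. We obtain NP-hardness from a different family of arrays.

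\section{Hardness of Signal Recovery via Embedding}\label{sec:recovery}

\subsection{Embedding of Discrete Compressed Sensing}

For $A\in\bZ^{m\times n}$, let $\kappa_A(B)$ be the least number of nonzero rows of a complex solution $X$ of $AX=B$. Let $\spark(A)$ be the least number of dependent columns of $A$, or $n+1$ if its columns are independent.

\begin{thm}\label{thm:embed}
Given $A\in\bZ^{m\times n}$ and $0<\epsilon<1$, one can compute an array $\Omega\subset\{0,\dots,N-1\}$, a matrix $E\in\{0,1\}^{M\times m}$ and a positive integer $\lambda$ with the following properties. Both $N$ and the running time are polynomial in $1/\epsilon$ and the bit length of $A$.
\begin{enumerate}
\item For every $L$ and every $B\in\bC^{m\times L}$ for which $AX=B$ is solvable,
\[
(1-\epsilon)\lambda\,\kappa_A(B)\le\kappa_\Omega(EB)\le(1+\epsilon)\lambda\,\kappa_A(B).
\]
\item $\spark(\cA^1_\Omega)\ge(1-\epsilon)\lambda\spark(A)$. If the columns of $A$ are dependent, then also $\spark(\cA^1_\Omega)\le(1+\epsilon)\lambda\spark(A)$.
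\end{enumerate}
\end{thm}

With $\epsilon=1/(3n)$, the discrete quantities are recovered by rounding. It follows from \cite{natarajan,tillmann} that computing $\kappa_\Omega$ and computing $\spark(\cA^1_\Omega)$ are both NP-hard. Since the sparsity and the spark are scaled by the same factor, the embedding also preserves the margin by which a solution is unique.

\subsection{Hardness Under the Sufficient Condition for Exact Recovery}

The hard instances of Theorem \ref{thm:main} need not have unique solutions. One might still hope for an efficient algorithm under (\ref{eq:unique}). The next result excludes this.

\begin{thm}\label{thm:unique}
Fix $0<\delta<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, given $N$, $\Omega$ and $Y^o_\Omega\in\{0,1\}^{M\times L}$, estimates every entry of $Y^o$ with error less than $1/2$ for all signals $Y^o$ with $K$ frequencies such that
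\begin{enumerate}
\item $K\le\delta\spark(\cA^1_\Omega)$,
\item the frequencies are separated by at least $N^{-\delta}$, and $M\ge(1-\delta)N$, and
\item $L=1$.
\end{enumerate}
The same holds if condition 3 is replaced by $\rank(Y^o_\Omega)\ge(1-\delta)K$.
\end{thm}

The separation in Theorem \ref{thm:unique} is far larger than the $4/N$ used in \cite{tang}, so resolution is not the obstacle. The MMV statement should be compared with the case $\rank(Y^o_\Omega)=K$. There, under (\ref{eq:unique}), the frequencies are exactly those $f$ for which $a_\Omega(f)$ lies in the column space of the data. Losing any fixed fraction of the rank makes the problem hard.

\section{Proofs}\label{sec:proofs}

An \emph{exponential polynomial} is a sequence $y(t)=\sum_z P_z(t)z^t$, $t\in\bZ$, with finitely many distinct \emph{nodes} $z\in\bC\setminus\{0\}$ and nonzero polynomials $P_z$. Its \emph{order} is $\sum_z(1+\deg P_z)$. A sum of $K$ sinusoids has order at most $K$. We use four standard facts.
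\begin{itemize}
\item[(F1)] The representation is unique. The shifts of $y$ span a space whose dimension is the order.
\item[(F2)] If $y$ has order at most $K$ and vanishes at $K$ consecutive integers, then $y=0$.
\item[(F3)] The restriction $s\mapsto y(r+qs)$ is an exponential polynomial of no larger order. Its nodes are among the $q$th powers of the nodes of $y$.
\item[(F4)] Suppose a sequence satisfies $\sum_{a=0}^gc_ay(s+a)=0$ for $s_0\le s\le s_1$, with $c\ne0$. Then it agrees on $[s_0+g,s_1]$ with an exponential polynomial of order at most $g$.
\end{itemize}
For (F4), discard the zero coefficients at both ends of $c$ and continue the recurrence in both directions.

\subsection{Proof of Theorem \ref{thm:formula}}

\begin{lem}\label{lem:halving}
Let $y\neq0$ be an exponential polynomial with at most $k$ nodes. Let $C_1,\dots,C_u$ be residue classes with pairwise coprime moduli. Then $y(t)\ne0$ for some $t$ that lies in all but at most $\log_2k$ of these classes.
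\end{lem}

\begin{proof}
We use induction on $u$, the case $u=0$ being trivial. Write $C_u=r+q\bZ$. For any $r'$, the substitution $t=r'+qs$ turns $C_1,\dots,C_{u-1}$ into residue classes of $s$ with the same moduli.

If $y$ is not identically zero on $C_u$, apply the induction hypothesis to $y(r+qs)$. Otherwise every node shares its $q$th power with another node, since an unpaired term would survive in $y(r+qs)$ by (F1). Choose $r'$ such that $y(r'+qs)$ is not identically zero. This sequence has at most $k/2$ nodes. The induction hypothesis gives a point that misses at most $\log_2k-1$ of the classes other than $C_u$.
\end{proof}

Let $H$ be a prime cover of $\cD$ of size $\tau$. The sequence $\prod_{p\in H}(1-e^{i2\pi t/p})$ is a sum of $2^\tau$ sinusoids. It vanishes on $\Omega$ and is nonzero at $t=1$. This proves the upper bound.

For the lower bound we show the stronger statement that
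\begin{equation}\label{eq:order}
\text{every exponential polynomial $y\ne0$ vanishing on $\Omega(\cD,S)$ has order at least $\min\{2^\tau,S+1\}$.}
\end{equation}
Suppose that $y$ has order $k\le S$. By (F2) and (F3), $y$ vanishes on $d\bZ$ for every $d\in\cD$. Let $\prod_p p^{e_p}$ be the least common multiple of $\cD$, and apply Lemma \ref{lem:halving} to the classes $p^{e_p}\bZ$. We obtain $t$ with $y(t)\ne0$ such that $H=\{p:p^{e_p}\nmid t\}$ has at most $\log_2k$ elements. No $d\in\cD$ divides $t$, so every $d$ has a prime factor in $H$. Hence $k\ge2^\tau$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We need a gap for $\tau$ in which the cover is smaller than the number of Boolean variables by an unbounded factor. The logarithms of the spacings must be smaller still.

\begin{lem}\label{lem:gap}
Fix an integer $\Gamma\ge1$. From a 3-CNF formula with $n$ variables one can compute an integer $k=\Theta(n/\log n)$ and a set $\cD$ of odd integers greater than one, such that $\tau(\cD)\le k$ if the formula is satisfiable and $\tau(\cD)>\Gamma k$ otherwise. Both $\max\cD$ and the running time are $2^{o(k)}$.
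\end{lem}

\begin{proof}
We may assume that $n$ is large. Fix the constants
\[
\eta=\tfrac16(2\Gamma)^{-8},\qquad \Lambda=2\Gamma/\eta,\qquad \gamma=\eta/(12\Lambda^2).
\]
Let $Q$ be the least power of two with $\lfloor\gamma Q\rfloor^3\log_2Q\ge n$. Let $\bF$ be the field with $Q$ elements, and put $k=Q^3=\Theta(n/\log n)$.

\emph{Construction.} Fix $I\subset\bF$ of size $\lfloor\gamma Q\rfloor$, and identify $\bF$ with the bit strings of length $\log_2Q$. Store each Boolean variable in its own bit position at some point of $I^3$. Every function $\bF^3\to\bF$ then defines an assignment. A function on a line of $\bF^3$ has \emph{low degree} if it is a polynomial of degree less than $3\gamma Q$ in an affine parameter.

A \emph{test} is a nonempty set of at most $4\sqrt Q$ lines. Let $U$ denote their union. A \emph{labeling} of the test is a function $U\to\bF$ that has low degree on each of its lines and satisfies every clause whose variables are all stored in $U$. A \emph{blocker} of the test is a subset of $U\times\bF$ that meets the graph of every labeling. There are $2^{O(\sqrt Q\log Q)}$ tests, and $|U\times\bF|\le4Q^{5/2}$. So all tests, labelings and blockers can be listed in time $2^{o(k)}$.

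If some test has no labeling, the formula is unsatisfiable by the next paragraph, and we output the first $\Gamma k+1$ odd primes. Otherwise all blockers are nonempty. Identify the elements of $\bF^3\times\bF$ with the first $Q^4$ odd primes. For each blocker, put the product of its primes into $\cD$. Each product is $2^{O(Q^{5/2}\log Q)}=2^{o(k)}$. Moreover, $\tau(\cD)$ is the least size of a subset of $\bF^3\times\bF$ that meets every blocker.

\emph{Satisfiable formulas.} Encode a satisfying assignment as a function on $I^3$. Interpolate it by a polynomial of degree less than $|I|$ in each variable. This polynomial restricts to a labeling of every test. Its graph has $k$ elements and meets every blocker.

\emph{Unsatisfiable formulas.} Suppose that $H\subset\bF^3\times\bF$ meets every blocker and $|H|\le\Gamma k$. Then
\begin{equation}\label{eq:labeling}
\text{every test has a labeling whose graph lies in $H$,}
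\end{equation}
because otherwise $(U\times\bF)\setminus H$ would be a blocker. Put $H(u)=\{b:(u,b)\in H\}$. A \emph{candidate} on a line is a function of low degree on it whose graph lies in $H$. Say that $z$ \emph{serves} $u$ if $z\ne u$ and the candidates on the line through $u$ and $z$ take pairwise distinct values at $z$.

Call a line $\ell$ \emph{light} if $\sum_{v\in\ell}|H(v)|\le\Lambda Q$. Two distinct candidates agree at fewer than $3\gamma Q$ points, and $\binom{2\Lambda}{2}3\gamma Q\le\eta Q/2$. So the graphs of $2\Lambda$ candidates would cover at least $2\Lambda Q-\eta Q/2>\Lambda Q$ pairs. A light line therefore has fewer than $2\Lambda$ candidates. It has at most $\eta Q/2\le\eta(Q-1)$ points at which two of them agree.

Fix $u$. For a uniformly random line $\ell$ through $u$, the mean of $\sum_{v\in\ell}|H(v)|$ is at most
\[
Q+\frac{\Gamma Q^3}{Q^2+Q+1}\le2\Gamma Q .
\]
Hence $\ell$ is light with probability at least $1-\eta$. A uniformly random $z\in\bF^3$ thus fails to serve $u$ with probability at most $2\eta+Q^{-3}\le3\eta$. At least half of all points satisfy $|H(z)|\le2\Gamma$, and for a random such point the failure probability is at most $6\eta=(2\Gamma)^{-8}$.

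Draw $r=\lfloor\frac12\log_{2\Gamma}Q\rfloor$ such points independently. Since $Q^3(2\Gamma)^{-8r}\le(2\Gamma)^8/Q<1$, there are points $z_1,\dots,z_r$ with $|H(z_j)|\le2\Gamma$ such that every $u$ is served by some $z_{j(u)}$. Let $\ell_u$ be the line through $u$ and $z_{j(u)}$.

There are at most $\sqrt Q$ vectors $\alpha\in\prod_jH(z_j)$. For each of them define $F_\alpha:\bF^3\to\bF$ as follows. If a candidate on $\ell_u$ takes the value $\alpha_{j(u)}$ at $z_{j(u)}$, then it is unique, and $F_\alpha(u)$ is its value at $u$. Otherwise $F_\alpha(u)=0$. The assignment defined by $F_\alpha$ violates some clause. Let $V_\alpha$ be the set of at most three points that store the variables of that clause.

Form a test from all lines $\ell_u$ with $u\in\bigcup_\alpha V_\alpha$, together with one line through each $z_j$. It has at most $3\sqrt Q+r\le4\sqrt Q$ lines. Let $F$ be a labeling given by (\ref{eq:labeling}), and put $\alpha=(F(z_j))_j$. For $u\in V_\alpha$, the restriction of $F$ to $\ell_u$ is a candidate with value $\alpha_{j(u)}$ at $z_{j(u)}$, so $F(u)=F_\alpha(u)$. Thus $F$ violates a clause stored in $U$, a contradiction.
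\end{proof}

Apply Lemma \ref{lem:gap} with $\Gamma\ge2/\epsilon$. Put $S=2^{\Gamma k}$, $N=S(1+\max\cD)$ and $\Omega=\Omega(\cD,S)$. Then $N=2^{\Gamma k+o(k)}$, so for large $n$
\[
3^k\le N^\epsilon,\qquad S\ge N^{1-\epsilon},\qquad N^{o(\log\log N)}=2^{o(n)} .
\]
The instances below are built in time $2^{o(n)}$. It remains to show that each quantity is at most $3^k$ for a satisfiable formula and exceeds $S$ for an unsatisfiable one. For part 1 this is Theorem \ref{thm:formula}.

For part 2, prescribe $y(0)=1$ and $y=0$ on $1+\Omega$. If the formula is satisfiable, take a prime cover $H$ consisting of at most $k$ odd primes, and let
\begin{equation}\label{eq:positive}
y(t)=\prod_{p\in H}\frac{\cos(\pi(p-1)t/p)+\cos(\pi/p)}{1+\cos(\pi/p)} .
\end{equation}
The factor indexed by $p$ has period $p$, equals $1$ at $t=0$ and vanishes at $t=1$. So $y$ fits the data. It is a sum of at most $3^k$ sinusoids with positive amplitudes. If the formula is unsatisfiable, then (\ref{eq:order}) applied to $y(t+1)$ shows that no exponential polynomial of order at most $S$ fits the data.

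For part 3, prescribe the same values in the matrix $[y(u-v)]_{0\le u,v<N}$. In the satisfiable case, (\ref{eq:positive}) gives a real positive semidefinite completion of rank at most $3^k$. Conversely, suppose that some complex completion has rank at most $S$. Its first $S+1$ columns are dependent, so by (F4) $y$ agrees on $[0,N-1-S]$ with an exponential polynomial of order at most $S$. This interval contains $0$ and $1+\Omega$. By the argument for part 2, the formula is satisfiable. \qed

\subsection{Proof of Theorem \ref{thm:embed}}

We represent each variable by periodic pulse trains. An equation is imposed by sampling where its trains coincide.

\emph{Step 1: normal form.} The equations $x+u=0$ and $x+x'+u=0$, each with a new variable $u$, implement negation, copying, addition and doubling. Use them and the binary expansions of the entries of $A$ to compute each $(Ax)_l$ in a new variable $u_l$. Then add the equations $u_l=b_l$. Also introduce the negative of every original variable, so that every variable occurs in an equation.

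The resulting system has polynomially many variables, say $n'\ge2n$. Each equation sets a sum of at most three distinct variables equal to $0$ or to some $b_l$. Distinct equations involve distinct sets of variables. The solutions correspond bijectively to those of $Ax=b$, and the auxiliary variables are linear functions of $x$.

Let $R$ be the larger of $\lceil3n'/\epsilon\rceil$ and a sufficiently large absolute constant. Make $R^2$ copies of each original variable and $R$ copies of each auxiliary one. Number the copies $1,\dots,w$, where $w\le R^3$. Impose every equation for every choice of copies of its variables, and write the resulting equations as
\begin{equation}\label{eq:copies}
\sum_{j\in e}x_j=\beta_e,\qquad 1\le|e|\le3 .
\end{equation}
Comparing two equations that differ in one copy shows that all copies of a variable are equal in any solution.

\emph{Step 2: the array.} By Chebyshev's estimates and the pigeonhole principle, there are primes $q=q_1<\dots<q_w\le q+R^4$ with $R^{20}\le q\le2R^{20}$. They can be found by a sieve. Put
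\[
\lambda=qR^2,\qquad g=5R^6,\qquad P=R^{10},\qquad D=\lfloor q/(4R^3)\rfloor,\qquad r_j=3(j-1)D .
\]
The $j$th \emph{train} is the residue class $C_j=r_j+q_j\bZ$, with \emph{pulses} $t_{j,a}=r_j+aq_j$. For $0\le a\le P$ we have $0\le t_{j,a}-(r_j+aq)\le R^{14}\le D$, and also $r_j\le q-3D$. So these pulses satisfy $aq\le t_{j,a}\le(a+1)q-2D$, and any two of them are at least $2D$ apart. No other pulse lies in $[0,Pq]$.

Let $\Omega_0$ be the set of integers in $[0,Pq]$ that lie on no train. For each equation $e$, the set $C_e=\bigcap_{j\in e}C_j$ is a residue class with modulus at most $(q+R^4)^3$. Every other train contains at most one of its first $q$ nonnegative members. Since $(q-w)/(w+1)\ge3g+1$, we can choose among these members a set $\Omega_e$ of $3g+1$ consecutive ones that lie on no other train.

Let $\Omega$ be the disjoint union of $\Omega_0$ and all $\Omega_e$, and let $N=1+\max\Omega=O(q^4)$. Prescribe the value $0$ on $\Omega_0$ and the value $\beta_e$ on $\Omega_e$. This defines $E$.

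\emph{Step 3: upper bounds.} A solution of $AX=B$ with $\kappa\ge1$ nonzero rows extends to a solution of (\ref{eq:copies}) in row vectors $X_j$. The signal
\begin{equation}\label{eq:signal}
Y(t)=\sum_jX_j\mathbf 1_{C_j}(t)
\end{equation}
fits the data $EB$. The indicator $\mathbf 1_{C_j}$ is a sum of $q_j$ sinusoids. So $Y$ has at most $(q+R^4)(R^2\kappa+n'R)\le(1+\epsilon)\lambda\kappa$ atoms. The case $B=0$ is trivial. The same construction, applied to a sparsest nonzero vector in $\ker A$, gives the upper bound on the spark.

\emph{Step 4: structure of all sparse fits.}

\begin{lem}\label{lem:structure}
Let $y$ be an exponential polynomial of order at most $R^3q$ that vanishes on $\Omega_0$. Then $y=\sum_jy_j$ on all of $\bZ$, where $y_j$ vanishes outside $C_j$, and $h_j(a)=y_j(t_{j,a})$ is an exponential polynomial of order at most $g$ that equals $y(t_{j,a})$ for $g<a<P-g$. If $J$ of the $y_j$ are nonzero, then $y$ has at least $(1-1/R)qJ$ nodes.
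\end{lem}

\begin{proof}
Fix $j$. Since $(g+1)D>R^3q$, (F1) gives a nontrivial identity
\[
\sum_{a=0}^{g}\sum_{b=0}^{D-1}c_{ab}\,y(t+aq_j+b)=0,\qquad t\in\bZ .
\]
Choose $b_0$ such that some $c_{ab_0}$ is nonzero. Take $t=t_{j,s}-b_0$ with $1\le s\le P-1-g$. Every term with $b\ne b_0$ is then evaluated in $\Omega_0$ and vanishes. Hence $\sum_ac_{ab_0}y(t_{j,s+a})=0$, and (F4) provides $h_j$.

Define $y_j(t_{j,a})=h_j(a)$ for all $a\in\bZ$, and $y_j=0$ outside $C_j$. If $h_j(a)=\sum_\omega P_\omega(a)\omega^a$, then
\begin{equation}\label{eq:cosets}
y_j(t)=\frac1{q_j}\sum_\omega P_\omega\!\left(\frac{t-r_j}{q_j}\right)\sum_{z^{q_j}=\omega}z^{t-r_j}.
\end{equation}
So $y-\sum_jy_j$ has order at most $(R^3+2wg)q\le(P-2g-1)q$. It vanishes at all integers in $[(g+1)q,(P-g)q)$, and therefore everywhere by (F2).

By (\ref{eq:cosets}), the nodes of $y_j$ form a union of at most $g$ sets $\{z:z^{q_j}=\omega\}$. Two such sets with different primes share at most one point. Each nonzero $y_j$ thus has at least $q-wg\ge(1-1/R)q$ nodes that belong to no other $y_l$. All of these are nodes of $y$.
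\end{proof}

Call $j$ \emph{active} if $y_j\ne0$. By (F2), this happens exactly when $y(t_{j,a})\ne0$ for some $g<a<P-g$.

Suppose that $y$ also takes the prescribed value on $\Omega_e$. The restriction of $\sum_{j\in e}y_j-\beta_e$ to $C_e$ has order at most $3g+1$ and vanishes at $3g+1$ consecutive members. Hence
\begin{equation}\label{eq:extend}
\sum_{j\in e}y_j(t)=\beta_e\quad\text{for all }t\in C_e .
\end{equation}

\emph{Step 5: lower bounds.} Since $R^3q\ge(n+1)\lambda$, we need only consider signals with $K\le R^3q$ atoms.

Let $Y$ have $K$ atoms and fit $EB$. Extend its columns to $\bZ$ as sums of these sinusoids, and apply Step 4 to each column. By the Chinese remainder theorem, some integer $t^*$ lies on all trains. By (\ref{eq:extend}), the values $y_j(t^*)$ solve (\ref{eq:copies}), and so they give a solution $X$ of $AX=B$. For each nonzero row of $X$, all its $R^2$ copies are active for some column. They are then all active for a generic linear combination of the columns. This combination has at most $K$ nodes, so Lemma \ref{lem:structure} gives $K\ge(1-1/R)\lambda\kappa_A(B)$.

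Finally, let $y\ne0$ be a sum of $K$ sinusoids that vanishes on $\Omega$, and let $j_0$ be active. Apply Lemma \ref{lem:halving} to $h_{j_0}$ and the classes $\{a:t_{j_0,a}\in C_j\}$, $j\ne j_0$. This gives $t^*\in C_{j_0}$ with $y_{j_0}(t^*)\ne0$ that misses at most $\log_2g<R$ trains. Retain only the copies whose trains contain $t^*$. Every variable retains a copy, and every original variable retains at least $R^2-R$.

By (\ref{eq:extend}), the values $y_j(t^*)$ satisfy all homogeneous equations (\ref{eq:copies}) among the retained copies. So the retained copies of each variable agree, and they define a nonzero solution of the homogeneous normal form. Its original variables form a nonzero vector in $\ker A$. Hence at least $(R^2-R)\spark(A)$ copies are active, and
\[
K\ge(1-1/R)^2\lambda\spark(A)\ge(1-\epsilon)\lambda\spark(A).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

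We reduce from the NP-complete exact cover problem: given a $0/1$ matrix $G$, find $\xi\in\{0,1\}^n$ with $G\xi=\mathbf 1$. We use the isolation lemma \cite{mvv}. It states that if the elements of a set of size $\nu$ receive independent uniform weights in $\{1,\dots,2\nu\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$.

\begin{lem}\label{lem:discrete}
Fix $\Gamma\ge1$. In randomized polynomial time one can map $G$ to an integer $k\ge1$ and a list of integer systems $Ax=b$, with $b$ a $0/1$ vector, such that the following holds. If $G$ has an exact cover, then with probability at least $1/3$ some system has $\spark(A)\ge\Gamma k$ and a $0/1$ solution with $k$ ones, from which an exact cover can be read off in polynomial time.
\end{lem}

\begin{proof}
By adding zero columns we may assume that $n$ is large. Take $n$ blocks of $2\mu$ positions each, where $\mu=n^{140}$, and put $\nu=2n\mu\le n^{142}$. Mark half of the positions in each block. For $v\in\bC^\nu$, let $\xi(v)\in\bC^n$ list the sums of $v$ over the marked positions of the blocks. A \emph{transversal} is a $0/1$ vector with exactly one $1$ in each block.

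Let $W$ be a $20n\times\nu$ matrix with independent entries, each a sum of $2n^{12}$ independent random signs. Let $\rho_j$ be the probability that $j$ entries sum to zero. This is the largest point mass of that sum. Since $\sqrt l\binom{2l}{l}4^{-l}$ increases with $l$ and lies in $[1/2,1]$, the same is true of $n^6\sqrt j\rho_j$ as a function of $j$. Two events have probability $1-o(1)$.

(a) \emph{For a fixed exact cover $\xi$, some transversal $v\in\ker W$ has $\xi(v)=\xi$.} The number $Z$ of such transversals has mean $\mu^n\rho_n^{20n}\ge(n^{10}/2^{20})^n$. Two transversals sharing $j<n$ positions both lie in $\ker W$ with probability at most $(\rho_n\rho_{n-j})^{20n}$. Convexity gives $\ln\frac n{n-j}\le\frac{j\ln n}{n-1}$, so $(\rho_{n-j}/\rho_n)^{20n}\le(\frac n{n-j})^{10n}\le n^{20j}$. Therefore
\[
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+\sum_{j<n}\binom nj\mu^{-j}n^{20j}\le o(1)+(1+n^{-120})^n=1+o(1),
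\]
and Chebyshev's inequality applies.

(b) \emph{For $r=1,2$, every $r$-dimensional subspace of $\ker W$ has a support of size at least $3rn/4$.} Otherwise some $s=\lfloor3rn/4\rfloor$ columns have rank at most $s-r$. Fix these columns and a set of at most $s-r$ rows that span their row space. Conditionally on those rows, each other row lies in their span with probability at most $\rho_1^r\le n^{-6r}$. The failure probability is thus at most $\nu^s2^{20n}n^{-6r(20n-s)}\le2^{20n}n^{-4.5rn}=o(1)$.

Choose isolating weights $\omega$. For each $\theta\in\{1,\dots,2\nu n\}$, let $\cC$ be the space of $v\in\ker W$ whose block sums have a common value $\sigma$, with $G\xi(v)=\sigma\mathbf 1$ and $\omega^Tv=\sigma\theta$. With probability at least $1/3$, (b) holds and for some $\theta$ the space $\cC$ contains exactly one transversal $v$. We analyze this case.

Let $\cV_d$ be the space of symmetric tensors in $\cC^{\otimes d}$ that vanish whenever two indices are distinct positions of one block. Note that if $d\ge2$ and $0\ne u^{\otimes d}\in\cV_d$, then $u$ has equal block sums and at most one nonzero entry per block. So $u$ is a multiple of a transversal in $\cC$, that is, of $v$.

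We claim that every $T\in\cV_d\setminus\bC v^{\otimes d}$ has at least $\frac12(3n/2)^d$ nonzero entries. For $d=1$ this is (b). For $d\ge2$, let $T_j\in\cV_{d-1}$ be the slices obtained by fixing the first index. Let $\mathcal P\subset\cC$ be the span of the fibers, obtained by fixing all other indices. Then $T\in\mathcal P^{\otimes d}$ by symmetry, and the span of the slices has dimension $\dim\mathcal P$. By the preceding note, $\dim\mathcal P\ge2$.

Suppose that the slices span at most one dimension modulo $v^{\otimes(d-1)}$. Then $\dim\mathcal P=2$ and $v^{\otimes(d-1)}$ is a combination of slices, so $v\in\mathcal P$. By (b), the support of $\mathcal P$ contains a position $j$ with $v_j=0$. Let $j'$ be the position in the same block with $v_{j'}=1$. Choose $u\in\mathcal P$ with $u_j=1$ and $u_{j'}=0$. The coefficients of $T$ in the tensor basis built from $v,u$ are its entries with indices in $\{j',j\}$. The mixed entries vanish, so $T=\alpha v^{\otimes d}+\beta u^{\otimes d}$ with $\beta\ne0$. Then $u^{\otimes d}\in\cV_d$, which contradicts the note.

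So there are linear functionals $\phi_1,\phi_2$ that vanish at $v^{\otimes(d-1)}$ and for which the vectors $(\phi_1(T_j))_j$ and $(\phi_2(T_j))_j$ are independent. Both vectors lie in $\cC$. By (b), at least $3n/2$ slices are not multiples of $v^{\otimes(d-1)}$. The claim follows by induction.

Fix $d$ with $\frac12(3/2)^d\ge\Gamma$, and put $k=n^d$. For each $\theta$, let $Ax=b$ state that the tensor $x$ belongs to $\cV_d$ and that its entries with all indices in the first block sum to $1$. For the good $\theta$, the tensor $v^{\otimes d}$ is a solution with $k$ ones, and its diagonal is $v$. The kernel of $A$ contains no nonzero multiple of $v^{\otimes d}$. The claim gives $\spark(A)\ge\Gamma k$.
\end{proof}

Take $\Gamma=12/\delta^2$, and apply Theorem \ref{thm:embed} with $\epsilon=1/2$ to each system in the list. Put $\bar K=2\lambda k$ and $p=\lceil\bar K/\delta\rceil$. For the good system, the signal $Y^o$ in (\ref{eq:signal}) has $K\le\bar K$ frequencies and $0/1$ samples, and
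\[
\spark(\cA^1_\Omega)\ge\lambda\Gamma k/2=3\bar K/\delta^2 .
\]
Increase $N$, if necessary, to $\lceil p^{2/\delta}\rceil$. Add to $\Omega$ all $t\in[0,N-1]$ that lie on no train, with sample value $0$. The spark does not decrease, and $M\ge N-w(N/q+1)\ge(1-\delta)N$ for large instances. All frequencies are fractions with denominators at most $p$, so they are separated by at least $p^{-2}\ge N^{-\delta}$. Conditions 1--3 hold.

For the MMV statement, append to $Y^o$ the $p$ columns that indicate the residue classes modulo $p$. Their samples are known, and they span the same space as the atoms $a(l/p)$, $0\le l<p$. Now $p\le K\le\bar K+p\le3\bar K/\delta$, so conditions 1 and 2 still hold. Since $p$ is less than the spark,
\[
\rank(Y^o_\Omega)\ge p\ge K/(1+\delta)\ge(1-\delta)K .
\]

In both cases, the first column of $Y^o$ takes the value $x_j$ at $t=r_j$. Run the supposed algorithm on every instance for its polynomial time bound, round these entries, and accept only if they yield an exact cover of $G$. This procedure never accepts an unsolvable instance, and it accepts a solvable one with probability at least $1/3$. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

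\section{Conclusion}

The spark of the continuous dictionary, the optimal value of atomic $\ell_0$ norm minimization and the least rank of a Toeplitz or Hankel completion were shown to be inapproximable within $N^{1-\epsilon}$ under ETH. Recovery was shown to remain hard deep inside the region where the spark guarantees uniqueness, for one or many measurement vectors. These are worst-case results for noiseless data, and they are consistent with the guarantees for random arrays. They show that an efficient recovery guarantee reaching a constant fraction of the spark must use further properties of the array. Two questions remain open: whether the same hardness holds at inverse polynomial noise levels, and whether recovery becomes tractable on every array once $K$ is below a fixed small power of the spark.

\end{document}
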